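# Shift-invariant rank U-statistics for testing independence are one-dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoeffding's test of independence of two real variables is distribution-free, invariant under shifts, and given by a U-statistic. For random vectors, Shi, Drton and Han obtained a consistent test with the first two properties, using ranks that depend on the whole sample. We show that no notion of ranks can restore the third. Suppose that a U-statistic with a fixed shift-invariant kernel is, for infinitely many sample sizes, a function of distribution-free statistics of the two marginal samples. Then it depends on each vector through a single linear projection. Unless both vectors are scalar, its power against some dependent Gaussian law equals its size. No smoothness or moment condition is needed. For inner products of the same bounded shift-invariant feature of two samples of equal dimension, distribution-freeness of the statistic alone gives the same conclusion. If the feature is a function of $m$ observations, one sample size $n\ge 2m-1$ suffices. In dimension two or more, a distribution-free consistent test of that form therefore needs $m>(n+1)/2$, while the test of Shi, Drton and Han has $m=n$. These results follow from a rigidity theorem for features that depend polynomially on the underlying distribution.

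## 1 Introduction

Suppose we observe $n$ independent copies of a pair of random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, and wish to test
$$H_0:\ X\text{ and }Y\text{ are independent}.$$

For $p=q=1$, the classical consistent tests use the statistics $D$ of Hoeffding (1948), $R$ of Blum et al. (1961), and $\tau^*$ of Bergsma and Dassios (2014). Each can be written as a U-statistic, averaging a fixed kernel over subsamples of at most six observations. Each is also a function of the ranks, so it is distribution-free and unaffected by shifts of the data.

Many shift-invariant U-statistics have been proposed in higher dimensions. They are built from distances (Székely et al., 2007), reproducing kernels (Gretton et al., 2005), coordinatewise comparisons (Weihs et al., 2018), or averages over projections (Zhu et al., 2017; Kim et al., 2020). The loss of distribution-freeness has been observed case by case; see Bakirov et al. (2006) and Shi, Hallin, Drton and Han (2022, Sec. 2).

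Shi, Drton and Han (2022), and independently Deb and Sen (2023), recovered distribution-freeness by applying distance covariance to ranks defined through optimal transport (Hallin et al., 2021). The rank of one observation then comes from an assignment problem involving all $n$ observations. This raises a question: could a better choice of ranks, or of kernel, give a multivariate test with all the properties of the classical ones?

This paper gives a negative answer in four forms, each for $\max(p,q)\ge2$ and under shift invariance.

1. A U-statistic with a fixed kernel that is a rank statistic, for any notion of marginal ranks, sees only one linear projection of each vector (Theorem 3.1).
2. If the statistic is an inner product of the same bounded feature of the two samples, it is enough that it be distribution-free (Theorem 3.2).
3. Features of $m$ observations that vary with $n$ do not help unless $m>(n+1)/2$ (Theorem 3.3). Within this class, the order of the statistic of Shi, Drton and Han is optimal up to a factor of two.
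4. A measure of dependence that is determined by population ranks and characterizes independence has no bounded unbiased estimator (Theorem 3.4).

We do not settle the case of an arbitrary kernel whose U-statistic is distribution-free without being a rank statistic or an inner product; see Example 5.3.

We know of no earlier impossibility theorem covering these classes. Two lines of work are closest. González-Sanz et al. (2026) show that the influence function of optimal transport quantiles has infinite second moment in dimension at least two. Our obstruction also concerns square integrability of an influence function, but it assumes no particular construction of ranks. Frasnay (1965, 1990) shows that an infinite relational structure comes from a linear order if all its substructures of a suitable size are isomorphic. We use his theorem to prove Theorem 3.3.

Section 2 defines the classes of statistics, and Section 3 states the lower bounds. Section 4 presents the rigidity theorem behind them. Section 5 examines the assumptions through examples. The proofs are in the appendix.

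**Notation.** Let $I^n_r$ be the set of the $(n)_r=n!/(n-r)!$ sequences of $r$ distinct elements of $\{1,\dots,n\}$. For a sample $x=(x_1,\dots,x_n)$ and $I\in I^n_r$, let $x_I$ be the corresponding subsequence. We write $N_d$ for the standard Gaussian law on $\mathbb R^d$. Functions are Borel measurable. Identities between them, and the norm $\|\cdot\|_\infty$, are understood up to Lebesgue null sets.

A function of $x_1,\dots,x_m\in\mathbb R^d$ *factors through* a unit vector $a$ if each $x_i$ enters only through $a^\top x_i$. Equivalently, it is unchanged when any one argument is shifted by a vector orthogonal to $a$. For $m=1$ it is called a *ridge function* with direction $a$. The direction of a nonconstant ridge function is unique up to sign.

## 2 Rank statistics and features

Following Shi, Drton and Han (2022), let $\mathcal P_d$ be the family of laws on $\mathbb R^d$ whose densities are bounded away from zero and infinity on every ball. Requiring distribution-freeness over a larger family would only strengthen our hypotheses.

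A *statistic* is a real function $T_n(x,y)$ of $x\in(\mathbb R^p)^n$ and $y\in(\mathbb R^q)^n$ that is symmetric in the pairs $(x_i,y_i)$. A function of one or two samples is *shift-invariant* if it is unchanged when a common vector is added to all points of either sample. A symmetric kernel $h$ of order $m$ defines the U-statistic
$$U_n(x,y)=\frac1{(n)_m}\sum_{I\in I^n_m}h(x_I,y_I).$$

**Definition 2.1.** A statistic is *distribution-free* if its law under $H_0$ is the same for all marginals $P\in\mathcal P_p$ and $Q\in\mathcal P_q$. It is a *rank statistic* if
$$T_n(x,y)=t(A(x),B(y))$$
for measurable maps $t,A,B$ such that the law of $A$ under $P^n$ and the law of $B$ under $Q^n$ do not depend on $P\in\mathcal P_p$ and $Q\in\mathcal P_q$.

Rank statistics are distribution-free. The maps $A$ and $B$ may be center-outward ranks and signs on any grid, or any other permutation-equivariant assignment of $n$ distinct labels to the observations. They may change arbitrarily with $n$.

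The following fact is classical; see Bell and Doksum (1967).

**Proposition 2.1.** *If $T_n$ is distribution-free, then for almost every $(x,y)$ its null law is the uniform law on the multiset $\{T_n(x,y_\pi):\pi\in I^n_n\}$. In particular, $T_n$ takes finitely many values outside a null set.*

**Definition 2.2.** Let $\mathcal H$ be a separable real Hilbert space and $0\le r\le m$. A *feature* with $r$ free arguments is a bounded map $f:(\mathbb R^d)^m\to\mathcal H$ that is symmetric in its last $m-r$ arguments. For independent $X_1,X_2,\ldots\sim P$, put
$$f_P(x_1,\dots,x_r)=Ef(x_1,\dots,x_r,X_{r+1},\dots,X_m).$$
The feature is *distribution-free* if, for every $n$, the law of the array $[f_P(X_I)]_{I\in I^n_r}$ is the same for all $P\in\mathcal P_d$. Several features are *jointly distribution-free* if this holds for the joint law of their arrays.

The basic example is $f(x,z)=\mathbb 1(z\le x)$ on the line, for which $f_P$ is the distribution function. The empirical version $\widehat f_I(x)$ is the average of $f(x_I,x_J)$ over all $J\in I^n_{m-r}$ disjoint from $I$. The usual variance bound for U-statistics gives
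$$E\|\widehat f_I(X_1,\dots,X_n)-f_P(X_I)\|^2=O(1/n).\tag{2.1}$$

When $p=q$ and $r\ge1$, a feature defines a measure of dependence and an estimator,
$$\mu_f=E\langle f_P(X_1,\dots,X_r),f_Q(Y_1,\dots,Y_r)\rangle,\qquad C_n=\frac1{(n)_r}\sum_{I\in I^n_r}\langle\widehat f_I(x),\widehat f_I(y)\rangle .\tag{2.2}$$
Let $U_n^f$ be the U-statistic obtained by symmetrizing the kernel
$$\langle f(x_1,\dots,x_m),f(y_1,\dots,y_r,y_{m+1},\dots,y_{2m-r})\rangle.$$
Both $U_n^f$ and the corresponding V-statistic differ from $C_n$ by $O(1/n)$ uniformly.

The form (2.2) covers the Hilbert–Schmidt independence criterion (HSIC) with a bounded shift-invariant kernel. It also covers the coordinatewise version of $D$ and the projection-averaging versions of $D$, $R$ and $\tau^*$; see Example 2.1 of Shi, Hallin, Drton and Han (2022).

## 3 Lower bounds for distribution-free tests of independence

Our first result places no condition on the form of the kernel.

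**Theorem 3.1 (Rank U-statistics).** *Let $h$ be a shift-invariant symmetric kernel of order $m$. If $U_n$ is a rank statistic for infinitely many $n$, then there are unit vectors $a\in\mathbb R^p$, $b\in\mathbb R^q$ and a function $h_0$ such that*
$$h(x,y)=h_0(a^\top x_1,\dots,a^\top x_m,\ b^\top y_1,\dots,b^\top y_m).$$

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $p\ge2$.*

*(i) For every $\varrho\in(0,1)$ there is a Gaussian law with canonical correlation $\varrho$ between $X$ and $Y$ under which $U_n$ has, for every $n\ge m$, the same distribution as under $N_p\times N_q$.*

*(ii) If $h$ is also invariant under rotations of the $x$-sample, then $h$ is constant.*

For inner products, no ranks need be assumed.

**Theorem 3.2 (Inner products).** *Let $p=q$, and let $f$ be a shift-invariant feature with $r\ge1$. Let $T_n$ be statistics with $\|T_n-C_n\|_\infty\to0$. If $T_n$ is distribution-free for infinitely many $n$, then $f$ factors through a unit vector.*

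The next theorem concerns one sample size, so its kernel and order may depend on $n$.

**Theorem 3.3 (Lower bound on the order).** *Let $p=q=d$, and let $f:(\mathbb R^d)^m\to\mathcal H$ be shift-invariant and possibly unbounded. If*
$$T_n(x,y)=\frac1{(n)_m}\sum_{I\in I^n_m}\langle f(x_I),f(y_I)\rangle\tag{3.1}$$
*is distribution-free for some $n\ge 2m-1$, then $f$ factors through a unit vector.*

For $d\ge2$, one alternative defeats all these tests. Let $(X,Y)$ be Gaussian with standard marginals and a nonzero skew-symmetric cross-covariance of operator norm less than one. Then $a^\top X$ and $a^\top Y$ are independent for every $a$. Hence $U^f_n$ in Theorem 3.2 and $T_n$ in Theorem 3.3 have the same laws as under $N_d\times N_d$. A consistent sequence of distribution-free, shift-invariant tests of the form (3.1) must therefore have $m>(n+1)/2$ for all large $n$.

**Remark 3.1.** For $p=q$ and a common grid, the statistic $\widehat M_n/n$ of Shi, Drton and Han has the form (3.1) with $m=n$. Indeed, let $u_i$ be the grid point assigned to $x_i$, and take
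$$f(x_1,\dots,x_n)=\tfrac12\big(\|u_1-u_2\|+\|u_3-u_4\|-\|u_1-u_3\|-\|u_2-u_4\|\big).$$
The least possible order thus lies between $(n+1)/2$ and $n$.

We close with a population version. Let $\mu$ be a real functional of joint laws with marginals in $\mathcal P_p$ and $\mathcal P_q$. Call it *margin-free* if there are maps $F_P$ and $G_Q$, pushing each $P$ and each $Q$ to fixed reference laws, such that $\mu$ depends only on the law of $(F_P(X),G_Q(Y))$.

**Theorem 3.4 (Unbiased estimation).** *Let $\max(p,q)\ge2$. Suppose that $\mu$ is margin-free, is invariant under shifts of $X$ and $Y$, and vanishes exactly under independence. Then $\mu$ has no bounded unbiased estimator at any sample size.*

**Remark 3.2.** Theorem 3.4 applies to the almost sure limit of $\widehat M_n/n$. For $p=q=1$, Shi, Drton and Han identify this limit as $16R$, which does have a bounded unbiased estimator.

## 4 Theoretical analysis

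Each theorem of Section 3 is proved by extracting distribution-free features and applying the following result.

**Theorem 4.1 (Rigidity).** *Any finite collection of shift-invariant, jointly distribution-free features on $\mathbb R^d$ factors through a common unit vector.*

The proof passes to an integral operator. For a real feature $k$ with two free arguments, define on $L^2(P)$
$$K_Pu(x)=\int k_P(x,x')u(x')\,dP(x').$$
Let $\mathcal G_d\subset\mathcal P_d$ be the family of finite mixtures of translates of $N_d$.

**Proposition 4.1.** *Suppose that $k$ is shift-invariant and distribution-free, and that $K_P$ is self-adjoint and nonnegative definite for every $P\in\mathcal P_d$. If $P\in\mathcal G_d$, then every finite linear combination of eigenfunctions of $K_P$ with positive eigenvalues is a bounded ridge function.*

The idea is as follows. Such a combination $\psi$ can be made to vary smoothly with $P$ while its law stays fixed. A perturbation of $P$ that oscillates like $e^{-iS\psi}$ must then be offset by a change in $\psi$ of size at least about $1/S$. If the level sets of $\psi$ are curved, varying the frequency and translating $\psi$ produces about $S^2$ nearly orthogonal perturbations. Their squared responses have a sum bounded away from zero at every scale $S$. This is impossible, because the derivative of $\psi$ with respect to $P$ is a Hilbert–Schmidt operator that varies smoothly under translation.

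## 5 Examples

**Example 5.1 (Shift invariance is needed).** Choose Borel injections $u:\mathbb R^p\to\mathbb R$ and $v:\mathbb R^q\to\mathbb R$, and apply the U-statistic for $R$ to $(u(X_i),v(Y_i))$. This familiar device gives a rank U-statistic of order six. It is consistent because $R$ vanishes only under independence (Weihs et al., 2018).

**Example 5.2 (A distribution-free limit is not enough).** Let $\kappa$ be a Gaussian kernel and
$$g(x_1,\dots,x_4)=\tfrac12\{\kappa(x_1,x_2)+\kappa(x_3,x_4)-\kappa(x_1,x_3)-\kappa(x_2,x_4)\}.$$
The feature $g(x_1,\dots,x_4)g(x_5,\dots,x_8)$, with all arguments free, gives a U-statistic with mean $\mathrm{HSIC}^2$. The conditional mean of $g$ given any one argument is zero. Under $H_0$, the Hoeffding projections of this statistic up to order three therefore vanish, and it is $O_P(n^{-2})$.

Add to it the U-statistic for $R$ computed from the first coordinates. The sum has the form $U_n^f$, is shift-invariant, and gives a consistent test. Moreover, $nU_n^f$ has a nondegenerate null limit that does not depend on the marginals. Thus Theorem 3.2 needs exact distribution-freeness.

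**Example 5.3 (Ranking $X$ with the help of $Y$).** Let $p\ge2$ and $q=1$, and let $\theta$ map $\mathbb R$ to the unit sphere of $\mathbb R^p$. Define a symmetric kernel of order two by
$$h(x_1,x_2,y_1,y_2)=\operatorname{sign}\{\theta(y_2)^\top(x_2-x_1)\}\qquad\text{for }y_1<y_2.$$
Index the sample by increasing $Y$, and let $R_j$ count the $i<j$ with $\theta(Y_j)^\top X_i<\theta(Y_j)^\top X_j$. Under $H_0$, condition on all the $Y_i$, on the set $\{X_1,\dots,X_j\}$, and on $X_{j+1},\dots,X_n$. Then $R_j$ is uniform on $\{0,\dots,j-1\}$, while $R_{j+1},\dots,R_n$ are determined. So the $R_j$ are independent, and
$$U_n=\binom n2^{-1}\sum_j(2R_j-j+1)$$
has the null law of Kendall's tau. This is the classical argument for sequential ranks; Heller et al. (2012) use a related device.

The statistic is distribution-free and invariant under shifts of $x$, yet it can involve many directions. The conclusion about $x$ in Theorem 3.1 uses only invariance under shifts of $x$. In that one-sided statement, "rank statistic" therefore cannot be weakened to "distribution-free". We do not know whether it can be weakened when both invariances hold.

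## Appendix A Proofs

### A.1 Proofs for Section 2

Let $\mathcal P_d^\circ\subset\mathcal P_d$ consist of the laws whose density with respect to $N_d$ is bounded away from zero and infinity. The following completeness argument goes back to Halmos (1946).

**Lemma A.1.** *If $u$ is bounded and symmetric on $(\mathbb R^d)^n$ and $\int u\,dP^n=0$ for all $P\in\mathcal P_d^\circ$, then $u=0$. The same holds for functions of two independent samples that are symmetric in each sample.*

*Proof.* The homogeneous polynomial $w\mapsto\int u\,w^{\otimes n}dN_d^n$ vanishes on an open cone in $L^\infty$, hence everywhere. By polarization, $u$ is orthogonal to every product $w_1\otimes\dots\otimes w_n$ of bounded functions. For two samples, polarize in each. ∎

#### A.1.1 Proof of Proposition 2.1

For rational $c$, the proportion of $\pi$ with $T_n(x,y_\pi)\le c$ is symmetric in $x$ and in $y$ separately. Its mean is the null probability of $\{T_n\le c\}$, whatever the marginals. By Lemma A.1, it equals this probability almost everywhere. ∎

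### A.2 Proofs for Section 3

These proofs use Theorem 4.1, which is proved in Section A.3.

#### A.2.1 Proof of Theorem 3.1 and Corollary 3.1

We first show that $h$ is bounded. By Proposition 2.1, some $U_n$ is bounded. The inclusion matrix of $m$-subsets versus $n$-subsets of an $(n+m)$-set is invertible (Gottlieb, 1966). On $n+m$ observations, each value of $h$ is thus a fixed linear combination of the values of $U_n$ on subsamples. Hence $\|h\|_\infty<\infty$.

Put $Q=N_q$, and let $E_i$ integrate $y_i$ against $Q$. For $0\le r\le m$, define a shift-invariant feature with $r$ free arguments and values in $L^2(Q^r)$ by
$$f^r(x_1,\dots,x_m)=\prod_{i\le r}(1-E_i)\prod_{r<i\le m}E_i\ h(x,\cdot).\tag{A.1}$$
For $I\in I^n_r$,
$$\prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i\ U_n(x,\cdot)=\binom{n-r}{m-r}\binom nm^{-1}\widehat f^{\,r}_I(x),$$
because the operator annihilates every term whose index set does not contain $I$.

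If $U_n$ is a rank statistic, all the left-hand sides are functions of $A(x)$. The joint law of the $\widehat f^{\,r}_I$ is then free of $P$. Letting $n\to\infty$ along the given sample sizes and using (2.1), we find that $f^0,\dots,f^m$ are jointly distribution-free.

By Theorem 4.1 they factor through a common unit vector $a$. Expanding $\prod_{i\le m}\{(1-E_i)+E_i\}$ gives
$$h(x,y)=\sum_{J\subseteq\{1,\dots,m\}}f^{|J|}(x_J,x_{J^c})(y_J),$$
so each $x_i$ enters $h$ only through $a^\top x_i$. Exchanging the two samples gives $b$ and proves the theorem.

For part (i) of the corollary, take a unit vector $c\perp a$, standard Gaussian marginals, and cross-covariance $\varrho\,cb^\top$. Then $a^\top X$ is independent of $Y$.

For part (ii), the dependence on $x$ factors through two nonparallel vectors, so $h$ does not depend on $x$. Its mean does not depend on $Q$, so it is constant by Lemma A.1. ∎

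#### A.2.2 Proof of Theorem 3.2

Write $F_n(x)=[\widehat f_I(x)]_{I\in I^n_r}$, and give such arrays the inner product $(n)_r^{-1}\sum_I\langle F_I,F'_I\rangle$. Then $C_n=\langle F_n(x),F_n(y)\rangle$, and permutations act isometrically on arrays. Let $\mathcal S$ be the support of the law of $F_n$. It does not depend on $P\in\mathcal P_d$, since these laws have the same null sets.

Suppose that $T_n$ is distribution-free. Let $t_n$ be the largest point in the support of its null law, and put $\varepsilon_n=\|T_n-C_n\|_\infty$. Proposition 2.1 and continuity of the inner product give
$$\Big|\max_\pi\langle F,\pi F'\rangle-t_n\Big|\le\varepsilon_n\qquad\text{for all }F,F'\in\mathcal S.$$
For $F'=F$, the maximum is $\|F\|^2$ by the Cauchy–Schwarz inequality. Therefore
$$\min_\pi\|F-\pi F'\|^2\le4\varepsilon_n\qquad\text{for all }F,F'\in\mathcal S.\tag{A.2}$$

Take independent samples $\mathbf X\sim P^n$ and $\mathbf X'\sim P'^n$, with $P,P'\in\mathcal P_d$. Reorder $\mathbf X'$ to attain the minimum in (A.2). Then apply one independent uniform permutation to both samples. The resulting samples $\mathbf Z,\mathbf Z'$ still have laws $P^n,P'^n$, and for each $I$,
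$$E\|\widehat f_I(\mathbf Z)-\widehat f_I(\mathbf Z')\|^2\le4\varepsilon_n.$$
Letting $n\to\infty$ and using (2.1) shows that $f$ is distribution-free. Theorem 4.1 completes the proof. ∎

#### A.2.3 Proof of Theorem 3.3

A relational structure is *$k$-monomorphic* if all its induced substructures on $k$ points are isomorphic. It is *chainable* if its domain has a linear order for which every increasing bijection between finite subsets is an isomorphism. A chainable structure is $k$-monomorphic for every $k$.

**Proposition A.1 (Frasnay, 1965, 1990; see Fraïssé, 2000, Chap. 13).** *Let $k(1)=1$, $k(2)=3$, and $k(m)=2m-2$ for $m\ge3$. An infinite $k(m)$-monomorphic structure with finitely many relations, each of arity at most $m$, is chainable.*

The derivation of (A.2) applies to (3.1) with $r=m$ and $\varepsilon_n=0$, and it does not use boundedness. Thus $\mathcal S$ is a single orbit under permutations. In particular, $f$ takes finitely many values outside a null set, and we may regard it as a feature with $r=m$.

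Let $X_1,X_2,\dots$ be independent, with law $P$ for odd indices and $P'$ for even indices, where $P,P'\in\mathcal P_d$. For each value $c$ of $f$, define a relation on the positive integers consisting of the $m$-tuples $I$ of distinct indices with $f(X_I)=c$. Almost surely this structure is $n$-monomorphic.

It is then $k$-monomorphic for all $k\le n$. Indeed, Ramsey's theorem gives an infinite subset on which $f(X_I)$ depends only on the order pattern of $I$. Every $n$-point substructure embeds in this subset, and all $k$-point substructures of the subset are isomorphic.

Since $k(m)\le2m-1\le n$, the structure is chainable. For every $N$, the arrays $[f(X_I)]$ on the first $N$ odd indices and on the first $N$ even indices therefore lie almost surely in the same orbit. They are independent, so this orbit is deterministic. By exchangeability, each array is uniform on it. Hence $f$ is distribution-free, and Theorem 4.1 applies. ∎

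#### A.2.4 Proof of Theorem 3.4

Assume that $p\ge2$ and that $\mu(\gamma)=\int h\,d\gamma^m$ for a bounded symmetric $h$. By Lemma A.1 in dimension $p+q$, $h$ is shift-invariant.

Fix $Q=N_q$. With $f^r$ as in (A.1), let $g^r_P$ be $f^r_P$ centered under $P$ in each free argument. Centering only adds integrated arguments, so $g^r_P$ comes from a shift-invariant feature. Regard it as a symmetric function of $r$ pairs $(x_i,y_i)$, centered in all $2r$ variables. For absolutely continuous $\gamma$ with marginals $P$ and $Q$, expanding $\gamma^m$ around $(P\times Q)^m$ gives
$$\mu(\gamma)=\sum_{r=1}^m\binom mr\int g^r_P\,d\gamma^r.\tag{A.3}$$

Take $\gamma=(1+\varepsilon u)(P\times Q)$, with $u(x,y)$ bounded and centered in each variable. The $r$th integral in (A.3) is $\varepsilon^r\langle g^r_P,u^{\otimes r}\rangle$. The law of $(F_P(X),Y)$ has density $1+\varepsilon\bar u$ with respect to the product of the reference law and $Q$, where $\bar u$ is the conditional mean of $u$ given $(F_P(X),Y)$ under $P\times Q$.

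As $\mu$ is margin-free, $\langle g^r_P,u^{\otimes r}\rangle$ depends on $(P,u)$ only through $\bar u$. Every bounded centered $\bar u$ occurs for every $P$. Moreover, symmetric centered functions are determined by these pairings, by polarization. It follows that $g^r_P$ is a function of $(F_P(x_i),y_i)_{i\le r}$, and that this function does not depend on $P$. The features are therefore jointly distribution-free, and they factor through some $a$.

Now let $\gamma$ be a dependent Gaussian law with standard marginals under which $a^\top X$ is independent of $Y$. Every integral in (A.3) vanishes, because $g^r_P$ is centered in the $y_i$. Thus $\mu(\gamma)=0$, a contradiction. ∎

### A.3 Proofs for Section 4

#### A.3.1 Proof of Proposition 4.1

The proof has five steps.

**Step I: the law of the eigenfunctions.** For $j\ge2$, the trace of $K_P^j$ is the mean of $k_P(X_1,X_2)\cdots k_P(X_j,X_1)$. Hence the positive eigenvalues of $K_P$ and their multiplicities do not depend on $P\in\mathcal P_d$.

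Fix a finite set $\Lambda$ of these eigenvalues. Let $\mathcal E_P$ be the sum of the corresponding eigenspaces, of dimension $\ell$. Let $\varphi_P:\mathbb R^d\to\mathbb R^\ell$ list an orthonormal basis of $\mathcal E_P$. It is bounded because $k$ is bounded. We claim that the law of $\varphi_P(X)$ is free of $P$ up to an orthogonal transformation.

By the law of large numbers, the kernel of $K_P^j$ at $(X_1,X_2)$ is a limit of averages of products of entries of the array $[k_P(X_i,X_{i'})]_{i\ne i'}$. The projection onto $\mathcal E_P$ is a Hilbert–Schmidt limit of polynomials in $K_P$ without constant term, whose coefficients do not depend on $P$. So the array $[\varphi_P(X_i)^\top\varphi_P(X_j)]_{i\ne j}$ has a law free of $P$. Its diagonal is recovered from
$$\|\varphi_P(X_i)\|^2=\lim_{N\to\infty}\frac1N\sum_{j\le N,\ j\ne i}\{\varphi_P(X_i)^\top\varphi_P(X_j)\}^2.$$

For two laws $P$ and $P'$, we can therefore couple the two infinite sequences of vectors so that their Gram matrices agree. The sequences then differ by an orthogonal transformation. So do the limits of their empirical laws, which proves the claim.

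**Step II: a smooth basis with a fixed law.** Fix $P\in\mathcal G_d$ with density $\rho_0$. Write $\varphi=\varphi_P$, and let $\nu$ be its law. We identify laws with their Lebesgue densities. We construct a $C^\infty$ map $\rho\mapsto\Phi_\rho$, from a neighborhood of $\rho_0$ in $L^1(\mathbb R^d)$ to $(L^\infty)^\ell$, such that $\Phi_{\rho_0}=\varphi$ and the following holds:
$$\text{for }\rho\in\mathcal P_d,\ \ \Phi_\rho\text{ is an orthonormal basis of }\mathcal E_\rho\text{ and has law }\nu\text{ under }\rho.\tag{A.4}$$

The integrals defining $k_\rho$ and $K_\rho$ make sense for all $\rho\in L^1$. They give a continuous polynomial $\rho\mapsto\widetilde K_\rho$ with values in the bounded operators on $L^\infty$. For $\rho\in\mathcal P_d$, we have $\widetilde K_\rho=VJ$ and $K_\rho=JV$. Here $J:L^\infty\to L^2(\rho)$ is the inclusion, and $V:L^2(\rho)\to L^\infty$ is the integral operator. For nonzero $z$ outside the spectrum of $K_\rho$,
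$$(z-VJ)^{-1}=z^{-1}\{1+V(z-JV)^{-1}J\}.$$
Define
$$\Pi_\rho=\frac1{2\pi i}\oint(z-\widetilde K_\rho)^{-1}dz,$$
integrating over small circles around the points of $\Lambda$. This is a smooth function of $\rho$ near $\rho_0$. For $\rho\in\mathcal P_d$, the resolvent identity above shows that it acts as the orthogonal projection onto $\mathcal E_\rho$. Put
$$G_\rho=\int(\Pi_\rho\varphi)(\Pi_\rho\varphi)^\top\rho,\qquad\Psi_\rho=G_\rho^{-1/2}\,\Pi_\rho\varphi.$$
Then $\Psi_\rho$ has all the required properties, except that its law is an orthogonal image of $\nu$.

To correct the law, let $\mathsf m(\nu)$ list the moment tensors of $\nu$ up to order $L$. Their stabilizers in $O(\ell)$ form a decreasing sequence of closed subgroups, which is eventually constant. Since $\nu$ has compact support, for large $L$ the stabilizer of $\mathsf m(\nu)$ is that of $\nu$. Fix such an $L$.

The orbit of $\mathsf m(\nu)$ is a compact embedded submanifold, and $O\mapsto O\cdot\mathsf m(\nu)$ is a submersion onto it. Choose a smooth local right inverse $\mathsf s$ sending $\mathsf m(\nu)$ to the identity. Extend it to an ambient neighborhood by composing with a smooth retraction. With $\mathsf m_\rho=(\int\Psi_\rho^{\otimes j}\rho)_{j\le L}$, the map
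$$\Phi_\rho=\mathsf s(\mathsf m_\rho)^{-1}\Psi_\rho$$
satisfies (A.4).

**Step III: an inequality for the derivative.** Put $\rho_t=\rho_0(\cdot-t)$, which is a $C^\infty$ function of $t\in\mathbb R^d$ with values in $L^1$. By shift invariance, $\varphi(\cdot-t)$ is a basis of $\mathcal E_{\rho_t}$. For small $t$ there is thus a matrix $O_t$ with
$$\varphi(\cdot-t)=O_t\Phi_{\rho_t}.$$
Choose $\zeta\in C_c^\infty(\mathbb R^d;\mathbb R^\ell)$ such that $\int\varphi\zeta^\top$ is invertible. Then
$$O_t=\Big(\int\varphi(x)\zeta(x+t)^\top dx\Big)\Big(\int\Phi_{\rho_t}\zeta^\top\Big)^{-1}$$
is smooth in $t$. Hence $t\mapsto\varphi(\cdot-t)$ is smooth into $L^\infty$. All distributional derivatives of $\varphi$ are therefore bounded, and we may take $\varphi\in C^\infty$.

Fix $\xi\in\mathbb R^\ell$ and a unit vector $v\in\mathbb R^d$. Put $\psi=\xi^\top\varphi$ and $\psi_\delta=\psi(\cdot-\delta v)$. For $|\delta|\le\delta_0$, with $\delta_0\le1$ small, define
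$$L_\delta\eta=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\ \xi^\top O_{\delta v}\Phi_{\rho_{\delta v}+\varepsilon\eta}.$$
This is a smooth family of bounded operators from $L^1$ to $L^\infty$.

If $\eta\in C_c^\infty$ is real and $\int\eta=0$, then $\rho_{\delta v}+\varepsilon\eta\in\mathcal P_d$ for small $\varepsilon$. By (A.4), the characteristic function of $\xi^\top O_{\delta v}\Phi_\rho$ under $\rho$ is constant along this path. Differentiating gives, for $s>0$,
$$\int e^{is\psi_\delta}\eta+is\int e^{is\psi_\delta}(L_\delta\eta)\,\rho_{\delta v}=0.$$
By linearity this extends to complex $\eta$. Let $\rho_*=\sup_{\|t\|\le1}\rho_t$, which is integrable, and let $\|\cdot\|_*$ be the norm of $L^2(\rho_*)$. We obtain
$$\Big|\int e^{is\psi_\delta}\eta\Big|\le s\,\|L_\delta\eta\|_*\qquad\text{whenever }\eta\in C_c^\infty\text{ and }\int\eta=0.\tag{A.5}$$

**Step IV: the level sets are flat.** We show that $\nabla\psi(x_0)$ and $\nabla^2\psi(x_0)v$ are linearly dependent at every $x_0$. Suppose not, and put
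$$\Theta(x,\theta)=\sigma\psi(x-\delta v),\qquad\theta=(\sigma,\delta).$$
The $d\times2$ matrix $\partial_\theta\nabla_x\Theta$ is injective at $x=x_0$, $\theta=(1,0)$. Choose a small closed ball $\mathcal B$ around $x_0$ and a small closed square $\Omega$ around $(1,0)$. On these sets we may assume that $0<\sigma\le2$, $|\delta|\le\delta_0$, and, for some $c>0$,
$$\|\nabla_x\Theta(x,\theta)\|\ge c,\qquad\|\nabla_x\Theta(x,\theta)-\nabla_x\Theta(x,\theta')\|\ge c\|\theta-\theta'\|.\tag{A.6}$$
Let $\chi\ge0$ be smooth and supported in $\mathcal B$, with $\int\chi=1$. For $S\ge1$, put $e_{S,\theta}=\chi e^{-iS\Theta(\cdot,\theta)}$.

By the first bound in (A.6) and integration by parts, $\beta=\int e_{S,\theta}$ is $O(S^{-2})$ uniformly on $\Omega$. Apply (A.5) with $s=S\sigma$ and $\eta=e_{S,\theta}-\beta\chi$. Its left side is $1-|\beta|^2$, so for large $S$,
$$S\,\|L_\delta e_{S,\theta}\|_*\ge\tfrac13\qquad\text{for all }\theta\in\Omega.\tag{A.7}$$

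To contradict this, define $W_S:L^2(\mathcal B)\to L^2(\Omega)$ by
$$W_Su(\theta)=S\int\overline{e_{S,\theta}}\,u.$$
These operators are uniformly bounded, by an argument of Hörmander (1973) that we recall. The kernel of $W_SW_S^*$ is
$$S^2\int\chi(x)^2e^{iS\{\Theta(x,\theta)-\Theta(x,\theta')\}}dx.$$
Every $x$-derivative of the expression in braces is $O(\|\theta-\theta'\|)$. By (A.6), three integrations by parts bound the kernel by a constant times $S^2(1+S\|\theta-\theta'\|)^{-3}$. Its integral in either variable is bounded uniformly in $S$, so Schur's test applies.

For smooth $u$, integration by parts gives $W_Su\to0$. By density, this holds for every $u\in L^2(\mathcal B)$.

Next, every bounded operator $L:L^1\to L^\infty$ restricts to a Hilbert–Schmidt operator from $L^2(\mathcal B)$ to $L^2(\rho_*)$. Indeed, for orthonormal $u_1,\dots,u_N\in L^2(\mathcal B)$ and almost every $x$,
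$$\sum_j|Lu_j(x)|^2=\sup_{\|\alpha\|=1}\Big|\sum_j\alpha_jLu_j(x)\Big|^2\le\operatorname{vol}(\mathcal B)\,\|L\|^2,$$
where the supremum may be taken over a countable dense set. If $(w_j)$ is an orthonormal basis of $L^2(\rho_*)$, dominated convergence now gives
$$S^2\int_\Omega\|Le_{S,\theta}\|_*^2\,d\theta=\sum_j\|W_SL^*w_j\|^2\longrightarrow0.\tag{A.8}$$
This expression is also bounded by a constant times $\|L\|^2$, uniformly in $S$.

Finally, writing $L'_\tau$ for the derivative of $L_\tau$,
$$\|L_\delta e_{S,\theta}\|_*^2\le2\|L_0e_{S,\theta}\|_*^2+2\int_{-\delta_0}^{\delta_0}\|L'_\tau e_{S,\theta}\|_*^2\,d\tau.$$
Apply (A.8) to $L_0$ and to each $L'_\tau$, and use dominated convergence in $\tau$. This yields $S^2\int_\Omega\|L_\delta e_{S,\theta}\|_*^2\,d\theta\to0$, contradicting (A.7).

**Step V: conclusion.** Step IV holds for all $v$. Thus $\nabla\psi/\|\nabla\psi\|$ has derivative zero wherever it is defined, and it is locally constant there.

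Let $\nabla\psi(x_0)\ne0$, and let $H$ be the hyperplane through $x_0$ orthogonal to this gradient. The set $\{x\in H:\nabla\psi(x)=\nabla\psi(x_0)\}$ is closed. It is also open in $H$, since near each of its points $\psi$ depends only on the coordinate normal to $H$. So it is all of $H$.

Two such hyperplanes with nonparallel normals would meet, which is impossible. All nonzero gradients of $\psi$ are therefore parallel, and $\psi$ is a ridge function. Since $\Lambda$ and $\xi$ were arbitrary, the proposition follows. ∎

#### A.3.2 Proof of Theorem 4.1

We need a lemma that aligns directions. Eliminating ridge functions one direction at a time is a standard device; compare Diaconis and Shahshahani (1984).

**Lemma A.2.** *Let $u_t(x,z)$ be a polynomial in $t$ whose coefficients are bounded functions of $x\in\mathbb R^d$ and, possibly, of a further variable $z$. Suppose that for each $t\in[0,1]$ it depends on $x$ only through $a_t^\top x$, for some unit vector $a_t$. Then one unit vector serves for all $t$.*

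*Proof.* A direction that serves for infinitely many $t$ serves for all $t$, since $u_t$ is a polynomial. Suppose there is no such direction, and let $M$ be the degree. We can then choose $t_0,\dots,t_{M+1}$ with pairwise nonparallel directions $a_0,\dots,a_{M+1}$, such that $u_{t_0}$ is not constant in $x$. By interpolation, $u_{t_0}$ is a linear combination of $u_{t_1},\dots,u_{t_{M+1}}$.

For $j\ge1$, choose $v_j\perp a_j$ with $a_0^\top v_j=1$. Write $\Delta_vu(x,z)=u(x+v,z)-u(x,z)$. For every real $s$, the operator $\prod_j\Delta_{sv_j}$ annihilates the linear combination, so $\Delta_{sa_0}^{M+1}u_{t_0}=0$. A bounded sequence whose differences of some order vanish is constant. Hence $\Delta_{sa_0}u_{t_0}=0$ for all $s$, and $u_{t_0}$ is constant in $x$. This is a contradiction. ∎

**Step I: a common direction on $\mathcal G_d$.** For each feature $f$ in the collection and each free argument, fix that argument of $f_P$ at $x$. This gives an element of $L^2(P^{r-1};\mathcal H)$. Let $\Gamma_P(x)$ list all these elements, and put
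$$k_P(x,x')=\langle\Gamma_P(x),\Gamma_P(x')\rangle.$$
Writing out the integrals shows that $k_P$ comes from a real shift-invariant feature $k$ with two free arguments. It is symmetric and nonnegative definite. By the law of large numbers, $k_P(X_1,X_2)$ is a limit of averages of inner products of entries of the original arrays. Hence $k$ is distribution-free.

Let $P\in\mathcal G_d$. By Proposition 4.1, Lemma A.2 applies to the segment between any two eigenfunctions with positive eigenvalues. These eigenfunctions therefore share a direction. By the spectral expansion, $k_P(x,x')$ depends on $x$ only through that direction. Applying Lemma A.2 to $k_{(1-t)P+tP'}$ shows that one unit vector $a$ serves for all $P\in\mathcal G_d$.

Put $\Gamma^\circ=\Gamma_P-E_P(\Gamma_P\mid a^\top X)$. Then $\langle\Gamma^\circ(x),\Gamma^\circ(x')\rangle=0$ almost everywhere. The operator $E\,\Gamma^\circ\otimes\Gamma^\circ$ thus has Hilbert–Schmidt norm zero, so $\Gamma^\circ=0$. Every $f_P$ in the collection therefore factors through $a$ when $P\in\mathcal G_d$.

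**Step II: extension to $\mathcal P_d$.** The map $\rho\mapsto f_\rho$ is a continuous homogeneous polynomial on $L^1$, and the functions that factor through $a$ form a closed subspace. The conclusion of Step I therefore extends from positive combinations of Gaussian translates to their linear span. This span is dense in $L^1$ by Wiener's theorem, since the Gaussian has a nonvanishing Fourier transform. Hence $f_P$ factors through $a$ for all $P\in\mathcal P_d$.

**Step III: the integrated arguments.** Let $P=wN_d\in\mathcal P_d^\circ$. Put $\bar P=\bar wN_d$, where $\bar w$ is the conditional mean of $w$ given $a^\top x$ under $N_d$. The law of $a^\top X$ is the same under every $P_t=(1-t)P+t\bar P$.

By Step II, $f_{P_t}$ is a polynomial in $t$ with values in one fixed $L^2$ space of functions of the projections. Its norm is constant on $[0,1]$ because $f$ is distribution-free. A Hilbert-valued polynomial of constant norm is constant, as its leading coefficient shows. Thus $f_P=f_{\bar P}$.

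Let $\bar f$ be the conditional mean of $f$ given $a^\top x_1,\dots,a^\top x_m$ under $N_d^m$. Then
$$\bar f_P=\bar f_{\bar P}=E_{N_d^r}\big(f_{\bar P}\mid a^\top x_1,\dots,a^\top x_r\big)=f_{\bar P}=f_P$$
for every $P\in\mathcal P_d^\circ$. Pair $f-\bar f$ with a vector in $\mathcal H$, and integrate it against a bounded function of the free arguments under $N_d^r$. Lemma A.1, applied in the remaining arguments, gives $f=\bar f$. ∎

## References

Bakirov, N. K., Rizzo, M. L., and Székely, G. J. (2006). A multivariate nonparametric test of independence. *J. Multivariate Anal.* 97.

Bell, C. B. and Doksum, K. A. (1967). Distribution-free tests of independence. *Ann. Math. Statist.* 38.

Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. *Bernoulli* 20.

Blum, J. R., Kiefer, J., and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.* 32.

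Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Assoc.* 118.

Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Statist. Comput.* 5.

Fraïssé, R. (2000). *Theory of Relations*, revised edition. North-Holland.

Frasnay, C. (1965). Quelques problèmes combinatoires concernant les ordres totaux et les relations monomorphes. *Ann. Inst. Fourier* 15.

Frasnay, C. (1990). Détermination du degré optimal $d_m$ de monomorphie pour les structures relationnelles au plus $m$-aires. *C. R. Math. Rep. Acad. Sci. Canada* 12.

González-Sanz, A., Sheng, S., Wu, B., and Avella Medina, M. (2026). The influence function of transport-based quantiles. arXiv:2607.19080.

Gottlieb, D. H. (1966). A certain class of incidence matrices. *Proc. Amer. Math. Soc.* 17.

Gretton, A., Bousquet, O., Smola, A., and Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. In *Algorithmic Learning Theory*.

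Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.

Heller, R., Gorfine, M., and Heller, Y. (2012). A class of multivariate distribution-free tests of independence based on graphs. *J. Statist. Plann. Inference* 142.

Hoeffding, W. (1948). A non-parametric test of independence. *Ann. Math. Statist.* 19.

Hörmander, L. (1973). Oscillatory integrals and multipliers on $FL^p$. *Ark. Mat.* 11.

Kim, I., Balakrishnan, S., and Wasserman, L. (2020). Robust multivariate nonparametric tests via projection averaging. *Ann. Statist.* 48.

Shi, H., Drton, M., and Han, F. (2022). Distribution-free consistent independence tests via center-outward ranks and signs. *J. Amer. Statist. Assoc.* 117. arXiv:1909.10024.

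Shi, H., Hallin, M., Drton, M., and Han, F. (2022). On universally consistent and fully distribution-free rank tests of vector independence. *Ann. Statist.* 50. arXiv:2007.02186.

Székely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35.

Weihs, L., Drton, M., and Meinshausen, N. (2018). Symmetric rank covariances: a generalized framework for nonparametric measures of dependence. *Biometrika* 105.

Zhu, L., Xu, K., Li, R., and Zhong, W. (2017). Projection correlation between two random vectors. *Biometrika* 104.
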